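# GENERIC LIMIT BEHAVIOUR OF APPROXIMATE PROPER SOLUTIONS IN BANACH DECISION SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vector optimization problems with a closed bounded feasible set in a Banach space $X$, a continuous objective with relatively compact image, and a solid ordering cone. The objective is perturbed by a linear functional acting along a fixed interior direction of the cone. We characterize the spaces $X$ in which, for every such problem and a generic perturbation, all sequences of approximate weak solutions with vanishing errors have norm convergent subsequences. They are the spaces that have the Radon–Nikodým property and contain no splitting family, a geometric object introduced here. In these spaces the Henig approximate proper solutions generically tend in norm to the weak efficient set. The class contains $\ell^1$ and Tsirelson's space, and no infinite dimensional superreflexive space. For convex problems with $m\ge2$ objectives in $\ell^r$, $1\le r<\infty$, we show that generic convergence holds for all problems if and only if $r<(m+1)/(m-1)$.

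**Key words.** Vector optimization, approximate proper efficiency, dilating cone, variational principle, Radon–Nikodým property, generic well-posedness

**AMS subject classifications.** 90C48, 90C29, 49K40, 46B22

## 1. Introduction.

An approximate solution of a vector optimization problem is informative only if a small error places it near an exact solution. Gutiérrez, Huerga, Novo and Sama [8] studied this question for the Henig approximate proper solutions introduced in [7]. They showed how the approximation set determines whether a limit of such solutions is weak efficient, efficient or proper efficient. Their limit theorems [8, Theorems 4.6 and 4.10] identify the limits that exist. When the decision space is infinite dimensional, the remaining difficulty is that there may be none.

For one objective this difficulty is well understood. By the theorems of Stegall [17], Bourgain [2] and Huff and Morris [9], small linear perturbations force minimizing sequences on closed bounded sets to converge precisely when the space has the Radon–Nikodým property.

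The vector results that we know of have a different scope. The perturbed minimization principles of Finet, Quarta and Troestler [5] and the well-posedness results of Rocca [16] concern one solution at a time. Zaslavski [18] works with domains whose closed bounded sets are compact. Klemenc and Scagliotti [12] treat almost every weighted sum, in the objective space. Control of the whole solution set is another matter: a vector problem encodes a continuum of scalar problems, and Baire's theorem handles only countably many.

Our main result, Theorem 4.3, determines all Banach spaces in which a generic linear perturbation, along a fixed direction, makes the approximate solutions converge for every problem with a closed bounded feasible set, a solid cone and a continuous objective with relatively compact image. The objective space may be infinite dimensional, and no convexity is required. Besides the Radon–Nikodým property there is exactly one further obstruction, which we call a splitting family. Restricting attention to convex Lipschitz problems does not enlarge the class of spaces.

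Bounding the number of objectives does enlarge it. For convex problems with $m$ objectives we prove a sufficient condition and a necessary condition, which match in $\ell^r$ and $L^r$, including at the critical exponent.

Several ideas come from other fields. Minimal upper semicontinuous maps are a standard tool of differentiability theory (see [15]). The separation argument in Step 1 of Lemma 4.1 is in the spirit of Ghoussoub and Maurey [6]. Bernard and Contreras [1] controlled all members of a finite dimensional family of problems by one generic perturbation, in a compact setting. Comparisons between a dimension and a modulus of asymptotic smoothness are central in the work of Lindenstrauss, Preiss and Tišer [13]. The volume argument in Theorem 5.3 is inspired by the nonsmooth norm of Matoušek and Matoušková [14].

Section 2 fixes the framework and defines splitting families. Section 3 reduces the convergence of approximate proper solutions to a compactness property. Section 4 contains the characterization, Section 5 deals with finitely many convex objectives, and Section 6 gives the conclusions.

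## 2. Preliminaries.

Let $X$ and $Y$ be real Banach spaces, and let $B_X$ be the closed unit ball of $X$. A sequence is $\eta$-separated if any two of its terms are at distance at least $\eta$. The oscillation of $u\in X^*$ on $W\subset X$ is $\sup\{u(x-x'):x,x'\in W\}$.

Let $D\subset Y$ be a proper, closed, pointed convex cone, and let $D^{s+}$ be the set of $\lambda\in Y^*$ that are positive on $D\setminus\{0\}$. Except in Corollary 4.4, $D$ is solid and $q\in\operatorname{int}D$ is fixed. We consider the problem

$$\text{Minimize}_D\ f(x)\quad\text{subject to }x\in S. \tag{VOP}$$

We call (VOP) *admissible* if $S\subset X$ is nonempty, closed and bounded, $f:S\to Y$ is continuous, and $f(S)$ is relatively compact. We call it *convex* if $S$ is convex and $f$ is $D$-convex. For $h\in X^*$ we put

$$f_h:=f+h(\cdot)\,q .$$

The perturbed problem is again admissible, and it is convex if (VOP) is.

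A point $x\in S$ is weak efficient, written $x\in\mathrm{WE}(f,S,D)$, if $(f(S)-f(x))\cap(-\operatorname{int}D)=\emptyset$. A *dilating cone* is a convex cone $D'\ne Y$ with $D\setminus\{0\}\subset\operatorname{int}D'$. The set $\mathrm{He}(f,S,D)$ of Henig proper solutions is the union of the sets $\mathrm{WE}(f,S,D')$ over all dilating cones. As in [8], $\overline{\mathcal H}$ denotes the family of nonempty sets $C\subset Y\setminus\{0\}$ with $\operatorname{cl}\operatorname{cone}C\cap(-D)=\{0\}$.

**Definition 2.1** ([7]). *Let $C\in\overline{\mathcal H}$ and $\varepsilon>0$. A point $x\in S$ belongs to $\mathrm{He}(f,S,C,\varepsilon)$ if there is a dilating cone $D'$ such that $C\cap(-\operatorname{int}D')=\emptyset$ and*
$$(f(S)-f(x))\cap\big(-\varepsilon(C+\operatorname{int}D')\big)=\emptyset .$$

We use the Gerstewitz functional $\varphi(y):=\min\{t:tq-y\in D\}$. It is sublinear, $D$-monotone and Lipschitz, with a constant denoted by $L$. It satisfies $\varphi(y+tq)=\varphi(y)+t$, and $\varphi(y)<0$ if and only if $y\in-\operatorname{int}D$.

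The following facts about the Radon–Nikodým property (RNP) will be needed.

**Theorem 2.2.** *(a) [17] Suppose that $X$ has the RNP, and let $\theta$ be a bounded continuous function on a closed ball of $X$. There are $u\in X^*$ of arbitrarily small norm such that all minimizing sequences of $\theta+u$ converge to one point.*

*(b) [9] (see also [3, Chapter VII]) If $X$ fails the RNP, there is a nonempty closed bounded set $S\subset X$ such that the functionals attaining their minimum on $S$ are not dense in $X^*$.*

The next notion depends only on the isomorphism class of $X$.

**Definition 2.3.** *A nonempty family $\mathcal W$ of bounded subsets of $X$ is a* splitting family *if the following hold.*

*(S1) There is $\eta>0$ such that every $W\in\mathcal W$ contains an $\eta$-separated sequence.*

*(S2) For every $W\in\mathcal W$ and $\delta>0$ there are finitely many subsets $W_1,\dots,W_M$ of $W$, all in $\mathcal W$, such that every $u\in B_{X^*}$ has oscillation at most $\delta$ on at least one $W_i$.*

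*Example 2.4.* Suppose that $(e_j)$ is an $\eta$-separated sequence and that $\|\sum z_je_j\|\le K\|z\|_r$ for some $r>1$ and all finitely supported $z$. For each $\delta>0$ there is $M$ such that every $u\in B_{X^*}$ satisfies $|u(e_j)|>\delta/2$ for fewer than $M$ indices. Dividing an infinite set into $M$ infinite pieces, we see that the infinite subsets of $\{e_j:j\in\mathbb N\}$ form a splitting family.

## 3. Properties of approximate proper solutions.

From now on (VOP) is admissible. For $h\in X^*$ and $\varepsilon\ge0$, define

$$g_h(x):=\sup_{x'\in S}\big[h(x)-h(x')-\varphi(f(x')-f(x))\big],\qquad A_\varepsilon(h):=\{x\in S:g_h(x)\le\varepsilon\}.$$

Thus $x\in A_\varepsilon(h)$ means that $(f_h(S)-f_h(x))\cap(-\varepsilon q-\operatorname{int}D)=\emptyset$. These are the approximate weak solutions, and $A_0(h)=\mathrm{WE}(f_h,S,D)$. The sets $A_\varepsilon(h)$ are closed. They are nonempty for $\varepsilon>0$, since they contain the $\varepsilon$-minimizers of $\varphi\circ f_h$.

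**Lemma 3.1.** *Let $h\in X^*$.*

*(a) For each $C\in\overline{\mathcal H}$ there is $\kappa>0$ such that $\mathrm{He}(f_h,S,C,\varepsilon)\subset A_{\kappa\varepsilon}(h)$ for all $\varepsilon>0$.*

*(b) If $D^{s+}\neq\emptyset$, then $A_\varepsilon(h)\subset\mathrm{He}(f_h,S,q+D,2\varepsilon)$ for all $\varepsilon>0$.*

*Proof.* (a) Take $c\in C$ and $\kappa>0$ with $\kappa q-c\in D$. Then $\kappa q+\operatorname{int}D\subset C+\operatorname{int}D'$ for every dilating cone $D'$.

(b) Let $x\in A_\varepsilon(h)$. The compact set $Q:=\operatorname{cl}f_h(S)-f_h(x)+2\varepsilon q$ is disjoint from $-D$, so it is at positive distance from $-D$. Take $\lambda\in D^{s+}$, and put $B:=\{d\in D:\lambda(d)=1\}$ and $D':=\operatorname{cone}(B+\rho B_Y)$, where $0<\rho<1/(2\|\lambda\|)$. This is a dilating cone, and $\lambda$ is positive on $D'\setminus\{0\}$.

If $y=-s(b+\rho v)\in Q$ with $s\ge0$, $b\in B$ and $v\in B_Y$, then $s\le2\|\lambda\|\|y\|$ and $\operatorname{dist}(y,-D)\le s\rho$. Hence $Q\cap(-D')=\emptyset$ for small $\rho$. Since $D+\operatorname{int}D'=\operatorname{int}D'$, Definition 2.1 is satisfied. ∎

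**Definition 3.2.** *A functional $h\in X^*$ is* regular *for (VOP) if every sequence $x_n\in A_{\varepsilon_n}(h)$ with $\varepsilon_n\to0$ has a norm convergent subsequence.*

By Lemma 3.1, if $D^{s+}\ne\emptyset$, one obtains the same notion by using the sets $\mathrm{He}(f_h,S,q+D,\varepsilon_n)$.

**Proposition 3.3.** *Let $h$ be regular. Then $\mathrm{WE}(f_h,S,D)$ is nonempty and compact, and it is the limit of $A_\varepsilon(h)$ in the Hausdorff distance as $\varepsilon\downarrow0$. For every $C\in\overline{\mathcal H}$,*

$$\lim_{\varepsilon\downarrow0}\ \sup\big\{\operatorname{dist}(x,\mathrm{WE}(f_h,S,D)):x\in\mathrm{He}(f_h,S,C,\varepsilon)\big\}=0, \tag{3.1}$$

*where $\sup\emptyset=0$. If $D^{s+}\ne\emptyset$, then $\mathrm{He}(f_h,S,q+D,\varepsilon)$ also tends to $\mathrm{WE}(f_h,S,D)$ in the Hausdorff distance.*

*Proof.* The nonempty closed sets $A_\varepsilon(h)$ decrease to $A_0(h)$. So every sequence as in Definition 3.2 has a cluster point in $A_0(h)$. This gives the first assertion, and the others follow from Lemma 3.1. ∎

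For $\eta>0$, let $E_\eta$ be the set of those $h\in X^*$ for which no set $A_\varepsilon(h)$, $\varepsilon>0$, can be covered by finitely many open balls of radius $\eta$.

**Lemma 3.4.** *The regular functionals form a $G_\delta$ subset of $X^*$. If this set is not dense, then some $E_\eta$ has nonempty interior.*

*Proof.* We have $|g_h-g_{h'}|\le\|h-h'\|\operatorname{diam}S$. Hence $A_\varepsilon(h')\subset A_{2\varepsilon}(h)$ for $h'$ near $h$, and $E_\eta$ is closed.

If $h\in E_\eta$, one can choose recursively an $\eta$-separated sequence $x_n\in A_{1/n}(h)$, so $h$ is not regular. If $h$ lies in no $E_\eta$, every sequence as in Definition 3.2 is totally bounded, so $h$ is regular. The regular functionals are therefore the complement of $\bigcup_nE_{1/n}$, and Baire's theorem applies. ∎

## 4. Limit behaviour.

Two lemmas precede the main theorem. The first extracts a splitting family from any problem that cannot be regularized.

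**Lemma 4.1.** *Suppose that $X$ has the RNP and that, for some admissible problem, a set $E_\eta$ contains a nonempty open set $U$. Then $X$ contains a splitting family.*

*Proof.* Let $\beta S$ be the compact space of ultrafilters on the set $S$. Its basic open sets are $\{\pi:W\in\pi\}$, $W\subset S$. For $\pi\in\beta S$, let $\xi_\pi\in X^{**}$ be the weak\* limit of $x$ along $\pi$, and let $y_\pi\in\operatorname{cl}f(S)$ be the norm limit of $f(x)$ along $\pi$. Both depend continuously on $\pi$, in the respective topologies.

For $h\in U$, let $\Gamma(h)$ consist of the ultrafilters $\pi$ that contain the complement in $S$ of every open ball of radius $\eta$ and satisfy

$$\xi_\pi(h)\le h(x)+\varphi(f(x)-y_\pi)\qquad\forall x\in S. \tag{4.1}$$

As $h\in E_\eta$, those complements and the sets $A_\varepsilon(h)$, $\varepsilon>0$, have the finite intersection property. Any ultrafilter containing them all belongs to $\Gamma(h)$. So $\Gamma$ has nonempty values, and its graph is closed in $U\times\beta S$.

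By compactness and Zorn's lemma, there is a map $\Gamma_0\subset\Gamma$ that is minimal among maps with nonempty values and closed graph. It has the following property.

(M) *If $U'\subset U$ and $O\subset\beta S$ are open and $\Gamma_0(U')\cap O\neq\emptyset$, there is a nonempty open set $U''\subset U'$ with $\Gamma_0(U'')\subset O$.*

Indeed, removing $U'\times O$ from the graph leaves a strictly smaller closed graph. Hence $\Gamma_0(h)\subset O$ for some $h\in U'$. Since the graph is closed and $\beta S$ is compact, this inclusion persists near $h$.

For a nonempty open set $U'\subset U$, let $Q(U')$ be the weak\* closed convex hull of $\{\xi_\pi:\pi\in\Gamma_0(U')\}$.

*Step 1. The distance between $Q(U')$ and $X$ is zero.*

Choose $h_0$ and $t>0$ with $h_0+tB_{X^*}\subset U'$, and let $\delta>0$. The set of pairs $(f(x),h_0(x))$ is totally bounded. So there is a finite set $F\subset S$ such that for every $\pi\in\beta S$ some $x\in F$ satisfies

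$$L\|f(x)-y_\pi\|+|h_0(x)-\xi_\pi(h_0)|\le t\delta .$$

Given $u\in B_{X^*}$, take $\pi\in\Gamma_0(h_0+tu)$ and apply (4.1) to this $x$. We obtain $\xi_\pi(u)\le u(x)+\delta$. Therefore

$$\min_{\xi\in Q(U')}\xi(u)\le\max_{x\in F}u(x)+\delta\qquad\forall u\in B_{X^*}.$$

By the separation theorem, the weak\* compact convex set $Q(U')-\operatorname{co}F$ meets $\delta B_{X^{**}}$. As $\delta$ is arbitrary, Step 1 follows.

*Step 2. For every nonempty open $U'\subset U$ and $\delta>0$, there are a nonempty open $U''\subset U'$ and $z\in X$ such that $\|\xi_\pi-z\|\le\delta$ for all $\pi\in\Gamma_0(U'')$.*

Let $S\subset RB_X$ and $Q:=Q(U')$. By Theorem 2.2(a), there are $u\in B_{X^*}$ and $z\in X$ such that all minimizing sequences of

$$\theta(x):=\operatorname{dist}(x,Q)+u(x)$$

on $(R+1)B_X$ converge to $z$. Put $\mu:=\min_{\xi\in Q}\xi(u)$, and note that $\theta\ge\mu$. Choose $0<\varepsilon<\min\{1,\delta/4\}$ such that all $3\varepsilon$-minimizers of $\theta$ on that ball lie within $\delta/2$ of $z$. By (M), there is a nonempty open $U''\subset U'$ such that $\xi_\pi(u)<\mu+\varepsilon$ for all $\pi\in\Gamma_0(U'')$.

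Fix $\pi\in\Gamma_0(U'')$ and $v\in B_{X^*}$. By (M) again, there is a nonempty open $U'''\subset U''$ such that $\zeta(v)\ge\xi_\pi(v)-\varepsilon$ for all $\zeta\in Q(U''')$. Step 1 provides $\zeta\in Q(U''')$ and $x\in X$ with $\|x-\zeta\|\le\varepsilon$. Then $x\in(R+1)B_X$ and $\theta(x)\le\mu+3\varepsilon$, so $\|x-z\|\le\delta/2$. Consequently,

$$\xi_\pi(v)\le\zeta(v)+\varepsilon\le v(z)+\delta/2+2\varepsilon\le v(z)+\delta .$$

As $v$ is arbitrary, Step 2 follows.

*Step 3. Let $U'\subset U$ be nonempty and open. Suppose that $W\in\pi$ and $\|\xi_\pi-z\|\le\delta$ for all $\pi\in\Gamma_0(U')$. Then there are $W_1,\dots,W_M\subset W$, each belonging to some ultrafilter in $\Gamma_0(U')$, such that for every $u\in B_{X^*}$ there is $i$ with*

$$u(x)\ge u(z)-7\delta\qquad\forall x\in W_i. \tag{4.2}$$

Choose $h_0$ and $t>0$ with $V:=h_0+tB_{X^*}\subset U'$. By total boundedness there are $h_i\in V$ and $\pi_i\in\Gamma_0(h_i)$, $1\le i\le M$, such that every $\pi\in\Gamma_0(V)$ satisfies $L\|y_\pi-y_{\pi_i}\|\le t\delta$ for some $i$. Write $\xi_i,y_i$ for $\xi_{\pi_i},y_{\pi_i}$, and define

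$$W_i:=\{x\in W:\ L\|f(x)-y_i\|\le t\delta,\ |h_0(x)-\xi_i(h_0)|\le t\delta\}\in\pi_i .$$

Given $u\in B_{X^*}$, take $\pi\in\Gamma_0(h_0+tu)$ and the corresponding index $i$. Apply (4.1) to $(h_i,\pi_i)$ and let $x$ tend to the limit along $\pi$. This gives $\xi_i(h_i)\le\xi_\pi(h_i)+t\delta$. Since $\|\xi_i-\xi_\pi\|\le2\delta$ and $\|h_i-h_0\|\le t$, we obtain

$$\xi_i(h_0)\le\xi_\pi(h_0)+3t\delta .$$

For $x\in W_i$, inequality (4.1) for $(h_0+tu,\pi)$ now yields

$$\xi_\pi(h_0)+t\xi_\pi(u)\le h_0(x)+tu(x)+2t\delta\le\xi_\pi(h_0)+tu(x)+6t\delta .$$

Hence $u(x)\ge\xi_\pi(u)-6\delta\ge u(z)-7\delta$.

*Step 4. The sets that belong to some ultrafilter in $\Gamma_0(U)$ form a splitting family.*

No such set is covered by finitely many open balls of radius $\eta$, so (S1) holds. Let $W$ be one of these sets and let $\delta>0$. By (M) and Step 2, there are $U'$ and $z$ satisfying the hypotheses of Step 3. Let $W_1,\dots,W_M$ be the resulting sets.

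By (M), each $W_i$ belongs to all ultrafilters in $\Gamma_0(U_i')$, for some nonempty open $U_i'\subset U'$. Apply Step 3 to $W_i$ and $U_i'$, with the same $z$, to obtain finitely many sets $W_{ij}\subset W_i$. Given $u\in B_{X^*}$, choose $i$ by (4.2) for $u$, and then $j$ by (4.2) for $-u$. The oscillation of $u$ on $W_{ij}$ is at most $14\delta$. This proves (S2). ∎

The second lemma goes in the opposite direction.

**Lemma 4.2.** *Suppose that $X$ contains a splitting family. There is a compact metric space $K$ such that, with $Y=C(K)$, $D$ the cone of nonnegative functions and $q=1$, the following hold.*

*(a) There are an admissible problem and $\eta_0>0$ such that, for every $h\in B_{X^*}$ and $\varepsilon>0$, some point of $A_\varepsilon(h)$ is at distance at least $\eta_0$ from every weak efficient solution of the perturbed problem.*

*(b) There is a convex admissible problem, with feasible set $B_X$ and a Lipschitz objective, for which no $h\in B_{X^*}$ is regular.*

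*Proof.* After scaling, take $W_\emptyset\in\mathcal W$ with diameter at most $1$. Repeated use of (S2) produces a finitely branching tree of finite sequences $\nu$ and sets $W_\nu\in\mathcal W$. The sets attached to the successors of a node $\nu$ are those given by (S2) for $W_\nu$ and $\delta=2^{-|\nu|-1}$, where $|\nu|$ is the length of $\nu$.

Let $K$ be the set of infinite branches. For $a\neq a'$ put $d(a,a'):=2^{-n}$, where $n$ is the length of their longest common initial segment. Then $(K,d)$ is compact.

For each node $\nu$, choose a branch $a_\nu$ through it and a point $x_\nu\in W_\nu-W_\nu$. We can make the points $x_\nu$ $\eta/2$-separated by choosing them recursively. Indeed, $W_\nu-W_\nu$ contains an $\eta$-separated sequence, and an open ball of radius $\eta/2$ contains at most one of its terms. Define

$$S:=\{x_\nu\}\subset B_X,\qquad f(x_\nu):=d(\cdot,a_\nu)+3\cdot2^{-|\nu|}.$$

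The set $S$ is closed and discrete. By the Arzelà–Ascoli theorem, the problem is admissible.

Let $h\in B_{X^*}$. There is a branch $a^*$, with initial segments $\nu_n$ of length $n$, such that $h$ has oscillation at most $2^{-n}$ on $W_{\nu_n}$ for all $n\ge0$. We claim that

$$f_h(x_\nu)(a^*)\ge0\qquad\forall\nu. \tag{4.3}$$

Let $n$ be the length of the longest common initial segment of $\nu$ and $a^*$. Then $W_\nu\subset W_{\nu_n}$, so $|h(x_\nu)|\le2^{-n}$. If $n<|\nu|$, then $d(a^*,a_\nu)=2^{-n}$. If $n=|\nu|$, the constant term of $f(x_\nu)$ is $3\cdot 2^{-n}$. In both cases (4.3) follows.

Along the branch, $d(a^*,a_{\nu_n})\le2^{-n}$, and therefore

$$d(\cdot,a^*)+2^{-n}\le f_h(x_{\nu_n})\le d(\cdot,a^*)+5\cdot2^{-n}. \tag{4.4}$$

(a) Evaluating at $a^*$, we see from (4.3) and (4.4) that $x_{\nu_n}\in A_{5\cdot2^{-n}}(h)$. By (4.4), $f_h(x_{\nu_{n+3}})<f_h(x_{\nu_n})$ on $K$. So $x_{\nu_n}$ is not weak efficient, and we may take $\eta_0=\eta/2$.

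(b) For $x\in B_X$ and $a\in K$, define

$$\tilde f(x)(a):=\sup_{u\in B_{X^*}}\Big[\inf_\nu f_u(x_\nu)(a)-u(x)\Big].$$

This function is bounded, convex in $x$, and $1$-Lipschitz in each variable. So $\tilde f$ defines a convex admissible problem on $B_X$. We have $\tilde f(x_\nu)\le f(x_\nu)$. Taking $u=h$ and using (4.3), we also have $\tilde f_h(x)(a^*)\ge0$ for all $x\in B_X$. Hence the separated sequence $(x_{\nu_n})$ consists of approximate weak solutions for $\tilde f_h$, with errors $5\cdot2^{-n}$. ∎

**Theorem 4.3.** *For a Banach space $X$, the following statements are equivalent.*

*(a) For every admissible problem with decision space $X$, the regular functionals form a dense $G_\delta$ subset of $X^*$.*

*(b) For every convex admissible problem with decision space $X$ and a Lipschitz objective, there are regular functionals of arbitrarily small norm.*

*(c) For every admissible problem with decision space $X$ and $D^{s+}\ne\emptyset$, there are $h\in X^*$ of arbitrarily small norm such that $\mathrm{WE}(f_h,S,D)\ne\emptyset$ and (3.1) holds with $C=q+D$.*

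*(d) $X$ has the Radon–Nikodým property and contains no splitting family.*

*Proof.* Lemmas 3.4 and 4.1 show that (d) implies (a). Clearly (a) implies (b), and it implies (c) by Proposition 3.3. It remains to show that (b) and (c) both fail when (d) fails.

Suppose that $X$ contains a splitting family. Then (b) fails by Lemma 4.2(b). The nonnegative cone of $C(K)$ has a strictly positive functional, given by a measure with full support. So (c) fails by Lemmas 4.2(a) and 3.1(b).

Suppose that $X$ fails the RNP. By Theorem 2.2(b), there are a nonempty closed bounded set $S$ and $h_0\in X^*$ such that no functional near $h_0$ attains its minimum on $S$. Take $Y=\mathbb R$, $D=\mathbb R_+$, $q=1$ and $f=h_0$. For small $h$ the perturbed problem on $S$ has no solution, so (c) fails. A minimizing sequence of $h_0+h$ in $S$ is also minimizing on $\operatorname{cl}\operatorname{co}S$, and it has no convergent subsequence. So (b) fails. ∎

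The theorem also applies to cones with empty interior, through the dilating families used in [8]. In the next result the limits exist in norm and consist of proper solutions (compare [8, Theorem 4.10(a)]).

**Corollary 4.4.** *Suppose that $X$ satisfies Theorem 4.3(d), and let $S$ and $f$ be as in an admissible problem. Let $D$ be not necessarily solid, let $q\in D\setminus\{0\}$, and let $(D_n)$ be closed pointed dilating cones. For all $h$ in a dense $G_\delta$ subset of $X^*$ and all $n$, the sets $\mathrm{He}(f_h,S,q+D_n,\varepsilon)$ converge in the Hausdorff distance, as $\varepsilon\downarrow0$, to the nonempty compact set*
$$\mathrm{WE}(f_h,S,D_n)\subset\mathrm{He}(f_h,S,D).$$

*Proof.* Every dilating cone $D'$ has $q$ in its interior. Hence $\operatorname{int}D_n\subset D_n+\operatorname{int}D'$, with equality for $D'=D_n$. It follows that $\mathrm{He}(f_h,S,q+D_n,\varepsilon)$ is the set $A_\varepsilon(h)$ for the ordering cone $D_n$. Apply Theorem 4.3 and Proposition 3.3 to each $D_n$, and intersect the countably many dense $G_\delta$ sets. ∎

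Recall that a basis is *asymptotic $\ell^1$* if there is $c>0$ such that $\|\sum_{i=1}^Mw_i\|\ge c\sum_{i=1}^M\|w_i\|$ whenever $w_1,\dots,w_M$ are successive blocks supported beyond the index $M$. Examples are the unit vector bases of $\ell^1$ and of Tsirelson's reflexive space [4].

**Corollary 4.5.** *The statements of Theorem 4.3 hold in every Banach space with an asymptotic $\ell^1$ basis. They fail in every infinite dimensional superreflexive space, and in every space containing $c_0$ or some $\ell^r$, $1<r<\infty$.*

*Proof.* The defining inequality makes an asymptotic $\ell^1$ basis boundedly complete, so the space has the RNP [3].

Let $W_1,\dots,W_M$ be bounded sets containing $\eta$-separated sequences. Pass to subsequences whose coordinates converge. We then find $d_i\in W_i-W_i$ with $\|d_i\|\ge\eta$, as close as we wish to successive blocks supported beyond $M$. Thus we may assume that every convex combination of the $d_i$ has norm at least $c\eta/2$. By separation, some $u\in B_{X^*}$ satisfies $u(d_i)\ge c\eta/2$ for all $i$. So (S2) fails for $\delta<c\eta/2$.

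The negative assertions follow from Example 2.4, since normalized basic sequences in superreflexive spaces have an upper $\ell^r$ estimate for some $r>1$ [10]. ∎

## 5. Finitely many convex objectives.

In this section $Y=\mathbb R^m$, with $m\ge2$. Put

$$k:=m-1,\qquad p_m:=\frac{m+1}{2},\qquad r_m:=\frac{m+1}{m-1}.$$

The exponents $p_m$ and $r_m$ are conjugate. Take $\lambda_0\in D^{s+}$ with $\lambda_0(q)=1$, and write the points of $Y$ as $(a,c)=a+cq$, with $a\in\ker\lambda_0$. Since $D$ has a compact base, we can identify $\ker\lambda_0$ with Euclidean $\mathbb R^k$ so that

$$c>2|a|\qquad\forall(a,c)\in D\setminus\{0\}. \tag{5.1}$$

The modulus of asymptotic smoothness of a Banach space $Z$ (see [11]) is

$$\bar\rho_Z(t):=\sup_{\|w\|=1}\ \inf_{Z_0}\ \sup_{u\in B_{Z_0}}\|w+tu\|-1,$$

where $Z_0$ ranges over the closed subspaces of finite codimension.

**Theorem 5.1.** *Suppose that $X$ is isomorphic to a subspace of $Z^*$, where $\bar\rho_Z(t)\le Kt^p$ for $0<t\le1$ and some $p>p_m$. For every convex admissible problem with $Y=\mathbb R^m$, the regular functionals form a dense $G_\delta$ subset of $X^*$.*

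*Proof.* We may assume that $X\subset Z^*$ isometrically. For $a,b\in\mathbb R^k$, define

$$v_h(a):=\inf_{x\in S}[\varphi(f(x)-a)+h(x)],\qquad F_b(x):=\inf_{a}\big[\varphi(f(x)-a)+\tfrac12|a-b|^2\big],$$

$$V_h(b):=\inf_{x\in S}[F_b(x)+h(x)]=\inf_a\big[v_h(a)+\tfrac12|a-b|^2\big].$$

The function $v_h$ is convex. Both $v_h$ and $b\mapsto F_b(x)$ are Lipschitz, with a constant $L'$ independent of $h$ and $x$.

Let $x\in A_\varepsilon(h)$ and $f(x)=(a_x,c_x)$. Then $\varphi(f(x)-a_x)+h(x)\le v_h(a_x)+\varepsilon$. Choose $\zeta\in\partial v_h(a_x)$ and put $b_x:=a_x+\zeta$. We have

$$V_h(b)\ge v_h(a_x)+\zeta\cdot(b-a_x)-\tfrac12|\zeta|^2,\qquad F_b(x)+h(x)\le v_h(a_x)+\varepsilon+\tfrac12|b-a_x|^2 .$$

Hence

$$F_b(x)+h(x)\le V_h(b)+\varepsilon+\tfrac12|b-b_x|^2\qquad\forall b. \tag{5.2}$$

Let $\Omega\subset\mathbb R^k$ be the closed ball with centre $0$ and radius $\sup_S|a_x|+L'+1$. The function $\Phi(h):=\int_\Omega V_h(b)\,db$ is bounded on bounded subsets of $X^*$.

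Suppose that the conclusion fails. By Lemma 3.4, $h_0+\delta B_{X^*}\subset E_\eta$ for some $h_0$ and $\delta,\eta>0$. Fix $0<t\le\min\{\delta/4,3/\eta\}$. Let $w\in\delta B_Z$, $h:=h_0+w|_X$ and $\varepsilon>0$. Choose a finite dimensional subspace $E\subset Z^*$, with annihilator $E_\perp\subset Z$, having the following two properties.

- For every $b\in\Omega$, $E$ contains an $\varepsilon$-minimizer of $F_b+h$ on $S$.
- For every $u\in B_{E_\perp}$, we have $\|w+tu\|\le\max\{\delta/2+t,\ \|w\|+K_1t^p\}$, where $K_1:=(K+1)(\delta/2)^{1-p}$.

The first is possible because $\Omega$ is compact and $F_b$ is Lipschitz in $b$. The second is trivial if $\|w\|<\delta/2$, and otherwise follows from the bound on $\bar\rho_Z$.

The bounded set $A_\varepsilon(h)$ contains an $\eta$-separated sequence, so it contains a point $x$ with $\operatorname{dist}(x,E)>\eta/3$. Thus there is $u\in B_{E_\perp}$ with $x(u)<-\eta/3$. Put $h':=h+tu|_X$. The first property gives $V_{h'}\le V_h+\varepsilon$ on $\Omega$. By (5.2),

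$$V_{h'}(b)\le V_h(b)+\varepsilon-\eta t/6\qquad\text{if }|b-b_x|^2\le\eta t/3 .$$

Integrating and taking $\varepsilon$ small, we obtain $\Phi(h')\le\Phi(h)-c_0t^{p_m}$, where $c_0>0$ depends only on $\eta$ and $m$.

Start from $w=0$ and repeat this step. After $n$ steps, $\|w\|\le\delta/2+t+nK_1t^p$. So we can perform $\lfloor\delta/(4K_1t^p)\rfloor$ steps within $\delta B_Z$. The total decrease of $\Phi$ is at least $c_0t^{p_m}\lfloor\delta/(4K_1t^p)\rfloor$, which tends to infinity as $t\downarrow0$. This contradicts the boundedness of $\Phi$. ∎

To reach the critical exponent in the converse direction, we need a convex function whose increments dominate most coordinates of its argument. We write $P_n$ for the projection of a sequence onto its first $n$ coordinates.

**Lemma 5.2.** *Let $p\ge3/2$. There is a continuous convex function $\psi$ on $\ell^p$ such that, for all $g\in\ell^p$ and $n\ge0$,*

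$$0\le\psi(P_ng)\le\psi(g)\le2\|g\|_p^p,\qquad\sum_{j\in I(g)}|g_j|^{p-1}\le4^p,$$

*where $I(g):=\{j:\psi(g)-\psi(P_{j-1}g)<|g_j|/2\}$.*

*Proof.* Put $\rho:=2p-1\ge2$ and $\psi_0:=0$. Let $\psi_N(g)$ be the minimum of $w_N+\sum_{j\le N}\sigma_j$ over all $0=w_0\le w_1\le\dots\le w_N$ and $\sigma_j\ge0$ that satisfy

$$\sum_{j\le n}\frac{(|g_j|+w_{j-1}-w_n)_+^\rho}{\sigma_j}\le1,\qquad n=1,\dots,N. \tag{5.3}$$

Here $0/0=0$ and $s/0=\infty$ for $s>0$. The function $(s,\sigma)\mapsto s_+^\rho/\sigma$ is convex, lower semicontinuous and nondecreasing in $s$. So the minimum is attained and $\psi_N$ is convex.

For an upper bound, take $\sigma_j=|g_j|^p$, and let $w_n$ be the least number not below $w_{n-1}$ that satisfies the $n$th constraint. For $w_{n-1}<w<w_n$, the $n$th sum with $w$ in place of $w_n$ exceeds $1$. Integrating over $0<w<w_N$ gives

$$w_N\le\sum_{j:\,g_j\neq0}|g_j|^{-p}\int_0^{|g_j|}s^\rho\,ds\le\frac{\|g\|_p^p}{2p}.$$

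Thus $\psi_N(g)\le2\|g\|_p^p$.

Now let $(w,\sigma)$ be optimal for $\psi_N(g)$. Its truncations are feasible for the shorter problems, so

$$\psi_N(g)-\psi_{j-1}(g)\ge\tau_j:=w_N-w_{j-1}+\sum_{i=j}^N\sigma_i\ge0,\qquad j\le N.$$

Also, $\psi_N(g)=\psi_{N-1}(g)$ if $g_N=0$. Hence $\psi:=\lim_N\psi_N$ is convex, bounded on bounded sets and continuous, and $\psi(P_ng)=\psi_n(g)$. Only the estimate on $I(g)$ remains to be proved.

Put $s_i:=(|g_i|+w_{i-1}-w_N)_+$ and $u_j:=1-\sum_{i<j}s_i^\rho/\sigma_i$. Then $1=u_1\ge\dots\ge u_{N+1}\ge0$. Fix $j\in I(g)$ with $j\le N$. As $\tau_j<|g_j|/2$, we have $s_j>|g_j|/2$, and so $\sigma_j>0$ and $u_j>0$.

For $0<\theta<1$, leave the variables with index less than $j$ unchanged and put

$$w_n':=w_n+\theta(w_N-w_{j-1})\quad(n\ge j),\qquad\sigma_i':=\frac{\sigma_i}{1-\theta}\quad(i>j),\qquad\frac1{\sigma_j'}:=\frac{1-\theta}{\sigma_j}+\frac{\theta u_j}{|g_j|^\rho}.$$

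We check the constraint (5.3) with index $n\ge j$.

- Since $w_n'\ge(1-\theta)w_n+\theta w_N$, convexity bounds the terms with $i<j$ by $1-\theta$ times their old sum, plus $\theta(1-u_j)$.
- The term with $i=j$ is at most $1-\theta$ times its old value, plus $\theta u_j$.
- The terms with $i>j$ are multiplied by $1-\theta$.

So the new point is feasible. The derivative of its cost at $\theta=0$ is $\tau_j-\sigma_j^2u_j/|g_j|^\rho$, which must be nonnegative. Hence $\sigma_j\le|g_j|^p/\sqrt{u_j}$, and

$$\sqrt{u_j}-\sqrt{u_{j+1}}\ge\frac{u_j-u_{j+1}}{2\sqrt{u_j}}=\frac{s_j^\rho}{2\sigma_j\sqrt{u_j}}\ge4^{-p}|g_j|^{p-1}.$$

Sum over $j\in I(g)$, $j\le N$, and let $N\to\infty$. ∎

**Theorem 5.3.** *Suppose that $X$ contains a normalized basic sequence $(e_j)$ with $\|\sum z_je_j\|\le K\|z\|_{r_m}$ for all finitely supported $z$. There are a closed bounded convex set $S\subset X$, a continuous linear map $f:X\to\mathbb R^m$ and $\delta,\eta_0>0$ with the following property. For all $h\in\delta B_{X^*}$ and $\varepsilon>0$, some point of $\mathrm{He}(f_h,S,q+D,\varepsilon)$ is at distance at least $\eta_0$ from every point of $\mathrm{WE}(f_h,S,D)$.*

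*Proof.* Write $p=p_m$ and $r=r_m$, so that $p-1=k/2$. Take $\psi$ from Lemma 5.2, and choose $0<\eta\le1/2$ with $(2\eta)^{k/2}4^p<2^{-k}$. Define

$$T:=\{(c,z)\in[0,1]\times\ell^r:\ \|z\|_r\le\eta/2,\ \ c+\langle g,z\rangle+\psi(g)\ge0\ \ \forall g\in\ell^p\}.$$

This set contains $(0,0)$. It is invariant under $(c,z)\mapsto(c,P_nz)$, because $\psi(P_ng)\le\psi(g)$.

For every sufficiently small $g$ there is $(c^*,z^*)\in T$ with

$$c^*\le1/2,\qquad c^*+\langle g,z^*\rangle=-\psi(g). \tag{5.4}$$

For $g=0$ take $(0,0)$. Otherwise take $\zeta\in\partial\psi(g)$, $z^*=-\zeta$ and $c^*=\langle g,\zeta\rangle-\psi(g)$. The required bounds follow from $\|\zeta\|_r\le2^{p+1}\|g\|_p^{p-1}$ and $0\le c^*\le\|g\|_p\|\zeta\|_r$.

Let $\Omega:=\{a\in\mathbb R^k:|a|\le1/2\}$. Choose a sequence $(a_j,c_j,z^j)\in\Omega\times T$ with $z^j=P_{j-1}z^j$, having every point of $\Omega\times T$ as a cluster point.

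Use $e_1,\dots,e_m$ for the coordinates of $(a,c)$ and $e_{m+j}$ for $z_j$. This defines a bounded operator $J:\mathbb R^k\times\mathbb R\times\ell^r\to X$. Extend the coordinate functionals to $X$, with a common bound $K'$. The first $m$ of them give a linear map $f$ with $f(J(a,c,z))=(a,c)$. Writing $1_j$ for the $j$th unit vector of $\ell^r$, put

$$x_j:=J\big(a_j,\ \tfrac12|a_j|^2+c_j,\ z^j+\eta1_j\big),\qquad S:=\operatorname{cl}\operatorname{co}\{x_j:j\in\mathbb N\}.$$

If $\delta$ is small and $\|h\|\le\delta$, we can write

$$f_h(J(a,c,z))=\big(a,\ \beta\cdot a+\gamma(c+\langle g,z\rangle)\big),$$

where $|\beta|\le1$, $1/2\le\gamma\le3/2$, and $g\in\ell^p$ is small enough for (5.4).

Put $d_j:=\big(\eta|g_j|-\psi(g)+\psi(P_{j-1}g)\big)_+$. Then $d_j\le\eta|g_j|$, and $d_j=0$ for $j\notin I(g)$. By Lemma 5.2,

$$\sum_j(2d_j)^{k/2}<2^{-k}.$$

So the open balls with centres $a_j$ and radii $\sqrt{2d_j}$ have smaller total volume than $\Omega$. Choose $b\in\Omega$ outside all of them. By (5.1), the functional $\lambda(a,c):=c-(\beta+\gamma b)\cdot a$ belongs to $D^{s+}$, and $\lambda(q)=1$. Since $c_j+\langle g,z^j\rangle\ge-\psi(P_{j-1}g)$, we have

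$$\gamma^{-1}\lambda(f_h(x_j))\ge-\tfrac12|b|^2-\psi(g)+\tfrac12|a_j-b|^2-d_j\ge-\tfrac12|b|^2-\psi(g).$$

Therefore $\lambda\circ f_h\ge\lambda(y^*)$ on $S$, where

$$y^*:=\big(b,\ \beta\cdot b+\gamma(\tfrac12|b|^2-\psi(g))\big).$$

For $0\le s\le1/2$, the point $(b,c^*+s,z^*)$ lies in $\Omega\times T$. As $g_j\to0$, it follows from (5.4) that $y^*+\gamma sq$ is a cluster point of $(f_h(x_j))$. Given $\varepsilon>0$, we use a small $s>0$ to find $j$ with

$$f_h(x_j)\in y^*+\operatorname{int}D,\qquad\lambda(f_h(x_j))<\lambda(y^*)+\varepsilon/2 .$$

Then $x_j\in A_{\varepsilon/2}(h)\subset\mathrm{He}(f_h,S,q+D,\varepsilon)$, by Lemma 3.1(b). Using $s=0$, we find $i$ with $f_h(x_i)\in f_h(x_j)-\operatorname{int}D$.

Every point of $S$ has the form $\theta x_j+(1-\theta)x'$, with $0\le\theta\le1$ and $x'\in S_j:=\operatorname{cl}\operatorname{co}\{x_l:l\ne j\}$. If $\theta>0$, this point is strictly dominated by $\theta x_i+(1-\theta)x'$. Hence $\mathrm{WE}(f_h,S,D)\subset S_j$. The coordinate functional of $e_{m+j}$ equals $\eta$ at $x_j$ and is at most $\eta/2$ on $S_j$. So we may take $\eta_0=\eta/(2K')$. ∎

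**Corollary 5.4.** *Fix $m\ge2$, a solid ordering cone $D\subset\mathbb R^m$ and $q\in\operatorname{int}D$. Consider the assertion that the regular functionals are dense for every convex admissible problem.*

*(a) In $X=\ell^r$, $1\le r<\infty$, it holds if and only if $r<(m+1)/(m-1)$.*

*(b) In $X=L^r[0,1]$, $1<r<\infty$, it holds if and only if $m=2$ and $r<3$.*

*Proof.* We have $\bar\rho_{\ell^p}(t)=(1+t^p)^{1/p}-1$, and $\bar\rho_{c_0}(t)=0$ for $t\le1$. Moreover, $\bar\rho_{L^p}(t)=O(t^{\min\{p,2\}})$ for $1<p<\infty$, since $\bar\rho$ is at most twice the usual modulus of smoothness (see [11]). Theorem 5.1 gives the positive assertions.

In the remaining cases $X$ contains $\ell^s$ for some $s\ge r_m$, because $L^r$ contains both $\ell^r$ and $\ell^2$. Theorem 5.3 and Proposition 3.3 then show that no small functional is regular for the problem constructed there. ∎

## 6. Conclusions.

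For admissible problems, the generic convergence of approximate proper solutions is governed by two properties of the decision space: the Radon–Nikodým property and the absence of splitting families. When both hold, a generic linear perturbation gives a nonempty compact weak efficient set, which the approximate proper solutions approach uniformly. With a fixed closed pointed dilating cone, the limit consists of exact proper solutions. When either property fails, some problem resists all small perturbations.

For $m$ convex objectives, the critical exponent in the scale $\ell^r$ is $(m+1)/(m-1)$, and convergence can already fail at that exponent for a linear objective.

Two questions are not settled here. Theorems 5.1 and 5.3 do not characterize all Banach spaces for a fixed finite $m$. Also, our negative results concern perturbations of the form $h(\cdot)q$, and we make no claim about perturbations by arbitrary linear operators.

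## REFERENCES

[1] P. Bernard and G. Contreras, *A generic property of families of Lagrangian systems*, Ann. of Math., 167 (2008), pp. 1099–1108.

[2] J. Bourgain, *On dentability and the Bishop–Phelps property*, Israel J. Math., 28 (1977), pp. 265–271.

[3] J. Diestel and J. J. Uhl, *Vector Measures*, American Mathematical Society, Providence, 1977.

[4] T. Figiel and W. B. Johnson, *A uniformly convex Banach space which contains no $\ell_p$*, Compositio Math., 29 (1974), pp. 179–190.

[5] C. Finet, L. Quarta, and C. Troestler, *Vector-valued variational principles*, Nonlinear Anal., 52 (2003), pp. 197–218.

[6] N. Ghoussoub and B. Maurey, *$H_\delta$-embeddings in Hilbert space and optimization on $G_\delta$-sets*, Mem. Amer. Math. Soc., 62 (1986), no. 349.

[7] C. Gutiérrez, L. Huerga, B. Jiménez, and V. Novo, *Henig approximate proper efficiency and optimization problems with difference of vector mappings*, J. Convex Anal., 23 (2016), pp. 661–690.

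[8] C. Gutiérrez, L. Huerga, V. Novo, and M. Sama, *Limit behaviour of approximate proper solutions in vector optimization*, SIAM J. Optim., 29 (2019), pp. 2677–2696.

[9] R. E. Huff and P. D. Morris, *Geometric characterizations of the Radon–Nikodym property in Banach spaces*, Studia Math., 56 (1976), pp. 157–164.

[10] R. C. James, *Super-reflexive spaces with bases*, Pacific J. Math., 41 (1972), pp. 409–419.

[11] W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, *Almost Fréchet differentiability of Lipschitz mappings between infinite-dimensional Banach spaces*, Proc. London Math. Soc., 84 (2002), pp. 711–746.

[12] J. Klemenc and A. Scagliotti, *Trade-off invariance for weighted scalarizations in multi-objective optimization*, preprint, arXiv:2606.24493, 2026.

[13] J. Lindenstrauss, D. Preiss, and J. Tišer, *Fréchet Differentiability of Lipschitz Functions and Porous Sets in Banach Spaces*, Princeton University Press, Princeton, 2012.

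[14] J. Matoušek and E. Matoušková, *A highly non-smooth norm on Hilbert space*, Israel J. Math., 112 (1999), pp. 1–27.

[15] R. R. Phelps, *Convex Functions, Monotone Operators and Differentiability*, 2nd ed., Lecture Notes in Math. 1364, Springer, Berlin, 1993.

[16] M. Rocca, *Genericity of well-posed vector optimization problems*, preprint, arXiv:2106.00361, 2021.

[17] C. Stegall, *Optimization of functions on certain subsets of Banach spaces*, Math. Ann., 236 (1978), pp. 171–176.

[18] A. J. Zaslavski, *A generic result in vector optimization*, J. Inequal. Appl., 2006, Article ID 54027.
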